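\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1}\ }
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\oms}{\{\!\!\{}
\newcommand{\cms}{\}\!\!\}}
\newcommand{\du}{\mathbin{\dot\cup}}
\newcommand{\kwl}{\ensuremath{k\text{-}\mathsf{WL}}\xspace}
\newcommand{\dwl}{\ensuremath{\delta\text{-}k\text{-}\mathsf{WL}}\xspace}
\newcommand{\lwl}{\ensuremath{\delta\text{-}k\text{-}\mathsf{LWL}}\xspace}
\newcommand{\pwl}{\ensuremath{\delta\text{-}k\text{-}\mathsf{LWL}^{+}}\xspace}

\title{Weisfeiler and Leman count edges twice:\\ A short proof that local refinement matches global refinement}
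\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local variants of the $k$-dimensional Weisfeiler-Leman algorithm move the entries of a vertex tuple only along edges, which makes them cheaper on sparse graphs. Morris, Rattan, and Mutzel proved that one such variant, the \pwl, distinguishes the same connected graphs as the global \dwl, for every $k\geq 1$. Their proof follows paths in deep unrolling trees and reads global information from counters built into the algorithm. We give a short, self-contained proof that consists of one double count of edges and one induction on the number of rounds. It needs no trees, distances, or marked vertices. It also takes no information from the counters, so it covers the purely local \lwl as well.
\end{abstract}

\section{Introduction}

Many methods for learning with graphs, including graph kernels~\cite{She11} and message-passing neural networks~\cite{Mor19,Xu19}, are limited by the $1$-dimensional Weisfeiler-Leman algorithm. Its $k$-dimensional version (\kwl) sees more structure by coloring $k$-tuples of vertices~\cite{CFI92}. The price is that every round tries every vertex in every position of every tuple, however few edges the graph has. Morris, Rattan, and Mutzel~\cite{MRM20} therefore introduced the \lwl, which replaces an entry only by its neighbors, and the \pwl, which attaches a counter to each such replacement. Their main theorem~\cite[Theorem~2]{MRM20} says that, on connected graphs, the \pwl is exactly as powerful as the \dwl, a strengthening of the \kwl due to Malkin~\cite{Mal14}.

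\xhdr{Present work}
We give a simpler proof of this theorem. Freeze all entries of a tuple but one. The tuples obtained by varying that entry form a copy of the input graph. Under a stable coloring, the number $d(p,q)$ of $q$-colored neighbors of a $p$-colored vertex in this copy depends only on $p$ and $q$. If $g(p)$ vertices have color $p$, counting edges from both ends gives
\[
g(p)\,d(p,q)=g(q)\,d(q,p).
\]
In a connected graph, these equations fix $g$ up to a factor, and the number of vertices fixes the factor. Thus the local data $d$ determine the histogram $g$, which is all that a global round could add. The argument is the same for all $k\geq 1$ and for both local algorithms.

\xhdr{Related work}
The proof in~\cite{MRM20} defines unrolling trees for each algorithm and shows that they encode the colors. It then carries paths through an isomorphism between sufficiently deep trees and reads the histogram from the counters on the tree edges. Our double count replaces all of these steps. We keep the closing idea of that proof, which is to match local and global neighbors separately and use induction on the rounds.

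The closest later work is by Zhang et al.~\cite[Theorem~4.4]{Zha23}, who showed for pairs of vertices that local aggregation can express global aggregation. They treat one entry as a marked vertex, prove that colors determine distances from it, and recover the histogram by a further induction over these distances. The insight that the counters are redundant, a point left open in~\cite[Figure~1]{MRM20}, is thus theirs for $k=2$, and we claim novelty only for the proof. Ours needs neither the distance lemma nor the induction over distances, and it includes $k=1$, where no entry is available as a mark. Other work describes the local algorithm by homomorphism counts for every $k$~\cite{Zha24}, or restricts it to fewer tuples~\cite{Mor22}.

Our ingredients are classical. The displayed identity for equitable partitions appears, for example, in Leighton's work on common covers~\cite{Lei82}. It underlies the known fact that color refinement cannot distinguish connected graphs of equal order with a common cover; see~\cite{Ang80,KV15} for background and~\cite[Remark~4.19]{KS26} for this formulation. In effect, we apply that fact to one coordinate at a time. The extendable relations below are a form of the winning strategies in Hella's bijective game~\cite{Hel96}. We prove everything that we use.

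\section{Preliminaries}

We follow the definitions of~\cite{MRM20}. Graphs are finite, non-empty, simple, and undirected, and they may carry vertex and edge labels. We write $N(v)$ for the set of neighbors of $v$, $[k]$ for $\{1,\dots,k\}$, and $\oms\cdots\cms$ for multisets. Two tuples $\vec v,\vec v'$ have the same \emph{isomorphism type} if $v_m\mapsto v'_m$ is a well-defined, label-preserving isomorphism between the subgraphs they induce. The tuple $\phi_j(\vec v,w)$ is $\vec v$ with $w$ in position $j$. It is a \emph{local $j$-neighbor} of $\vec v$ if $w\in N(v_j)$.

\xhdr{Vertex refinement algorithms}
On a graph $X$, each algorithm below computes colorings $C_0,C_1,\dots$ of $V(X)^k$. The color $C_0(\vec v)$ is the isomorphism type of $\vec v$, and
\[
C_{i+1}(\vec v)=\big(C_i(\vec v),S_1,\dots,S_k\big)
\]
for certain multisets $S_j$. The \emph{stable coloring} is the first $C_i$ with the same color classes as $C_{i+1}$. The two global algorithms use
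\begin{align*}
\kwl:\quad & S_j=\oms\, C_i(\phi_j(\vec v,w)) \mid w\in V(X)\,\cms,\\
\dwl:\quad & S_j=\oms\, \big(C_i(\phi_j(\vec v,w)),\ \mathbf 1_{w\in N(v_j)}\big) \mid w\in V(X)\,\cms.
\end{align*}

\xhdr{Comparing the algorithms}
To compare graphs $G$ and $H$, an algorithm is run on $X=G\du H$. It \emph{distinguishes} them if some stable color has different multiplicities in $V(G)^k$ and $V(H)^k$. We write $A\equiv B$ if the algorithms $A$ and $B$ distinguish the same pairs of graphs, and $A\sqsubset B$ if $A$ distinguishes a proper superset of the pairs that $B$ does.

The following separation is essentially~\cite[Proposition~1]{MRM20}. The main theorem does not depend on it. We need it only for Corollary~\ref{cor}, and we give a direct proof in Appendix~\ref{app}.

\begin{proposition}\label{sep}
For every $k\geq 2$, some pair of connected graphs is distinguished by the \dwl but not by the \kwl.
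\end{proposition}

\section{Local $\delta$-$k$-dimensional Weisfeiler-Leman algorithms}

The two local algorithms use
\begin{align*}
\lwl:\quad & S_j=\oms\, C_i(\phi_j(\vec v,w)) \mid w\in N(v_j)\,\cms,\\
\pwl:\quad & S_j=\oms\, \big(C_i(\phi_j(\vec v,w)),\ \#_i^j(\vec v,w)\big) \mid w\in N(v_j)\,\cms,
\end{align*}
where the counter $\#_i^j(\vec v,w)$ is the number of $x\in V(X)$ with $C_i(\phi_j(\vec v,x))=C_i(\phi_j(\vec v,w))$. We call the \lwl, the \pwl, and the \dwl the \emph{$\delta$-variants}. The second equivalence below is the main theorem of~\cite{MRM20}.

\begin{theorem}\label{main}
Let $k\geq 1$. On connected graphs,
\[
\lwl\equiv\pwl\equiv\dwl .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $k\geq 2$. On connected graphs, $A\sqsubset\kwl$ for each $\delta$-variant $A$.
\end{corollary}

\xhdr{Local determines global: proof of Theorem~\ref{main}}
Call a relation $R\subseteq V(G)^k\times V(H)^k$ \emph{extendable} if related tuples have the same isomorphism type and, for all $(\vec s,\vec t)\in R$ and $j\in[k]$, there is a bijection $\sigma\colon V(G)\to V(H)$ such that
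\begin{itemize}
\item[(a)] $\big(\phi_j(\vec s,w),\phi_j(\vec t,\sigma(w))\big)\in R$ for all $w\in V(G)$, and
\item[(b)] $\sigma(N(s_j))=N(t_j)$.
\end{itemize}
The first lemma is a routine induction. The only care needed is that a tuple of $G\du H$ may have entries in both graphs.

\begin{lemma}\label{ind}
Let $R$ be extendable and $(\vec s,\vec t)\in R$. Each of the four algorithms, run on $G\du H$, gives $\vec s$ and $\vec t$ the same color in every round. For the \kwl, this holds even without~(b).
\end{lemma}

\begin{proof}
Call two tuples $\vec u,\vec u'$ of $G\du H$ \emph{mirrored} if some $(\vec s,\vec t)\in R$ satisfies $\{u_m,u'_m\}=\{s_m,t_m\}$ for all $m\in[k]$. We show by induction on $i$ that $C_i(\vec u)=C_i(\vec u')$ for all mirrored tuples.

For $i=0$, consider positions $l,m$, possibly equal. If $u_l$ and $u_m$ lie in the same graph, then $(u_l,u_m)$ and $(u'_l,u'_m)$ are $(s_l,s_m)$ and $(t_l,t_m)$ in some order. Otherwise, both pairs consist of distinct, non-adjacent vertices. So $\vec u$ and $\vec u'$ have the same isomorphism type.

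For the step, fix $j$ and take $\sigma$ for $(\vec s,\vec t)$ and $j$. Let $\pi$ be the permutation of $V(G\du H)$ that swaps $x$ and $\sigma(x)$ for every $x\in V(G)$. By~(a), the tuples $\phi_j(\vec u,w)$ and $\phi_j(\vec u',\pi(w))$ are mirrored for every $w$, so they have the same color under $C_i$. In particular, $\#_i^j(\vec u,w)=\#_i^j(\vec u',\pi(w))$. By~(b), $\pi$ maps $N(u_j)$ onto $N(u'_j)$, which matters only for the $\delta$-variants. Hence $\pi$ matches the multisets $S_j$ of $\vec u$ and $\vec u'$ term by term. As $j$ was arbitrary, $C_{i+1}(\vec u)=C_{i+1}(\vec u')$.
\end{proof}

The second lemma is the double count.

\begin{lemma}\label{count}
Let $G$ and $H$ be connected with $|V(G)|=|V(H)|$, and let $C$ be the stable coloring of a $\delta$-variant on $G\du H$. Then $R=\{(\vec s,\vec t)\in V(G)^k\times V(H)^k \mid C(\vec s)=C(\vec t)\}$ is extendable.
\end{lemma}

\begin{proof}
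Related tuples have the same isomorphism type, since $C$ refines $C_0$. Fix $(\vec s,\vec t)\in R$ and $j\in[k]$. Give each $w\in V(G)$ the color $C(\phi_j(\vec s,w))$ and each $w\in V(H)$ the color $C(\phi_j(\vec t,w))$. Then $s_j$ and $t_j$ have the same color, and (a) asks that $\sigma$ preserve colors. Below, $p$ and $q$ range over the colors given to at least one vertex.

In each $\delta$-variant, $S_j$ records the colors of the local $j$-neighbors. As $C$ is stable, there are thus numbers $d(p,q)$ such that every vertex of color $p$, in either graph, has exactly $d(p,q)$ neighbors of color $q$. Let $g(p)$ and $h(p)$ be the numbers of vertices of color $p$ in $G$ and in $H$. Counting the ordered pairs of adjacent vertices of $G$ with colors $(p,q)$ in two ways gives $g(p)\,d(p,q)=g(q)\,d(q,p)$. The same holds for $h$, so $f=g-h$ satisfies
\[
f(p)\,d(p,q)=f(q)\,d(q,p).
\]
If $p$ and $q$ are the colors of adjacent vertices, then $d(p,q)$ and $d(q,p)$ are positive, so $f(p)$ and $f(q)$ have the same sign ($-$, $0$, or $+$). Since $G$ and $H$ are connected and share a color, $f$ has the same sign on all colors. But $\sum_p f(p)=|V(G)|-|V(H)|=0$. Hence $g=h$.

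The sets $N(s_j)$ and $N(t_j)$ contain equally many vertices of each color, because $s_j$ and $t_j$ have the same color. Since $g=h$, so do their complements in $V(G)$ and $V(H)$. Matching the neighborhoods and the complements color by color gives $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} and Corollary~\ref{cor}]
Suppose that some $\delta$-variant does not distinguish the connected graphs $G$ and $H$. Then a bijection $\beta\colon V(G)^k\to V(H)^k$ preserves its stable colors, and in particular $|V(G)|=|V(H)|$. By Lemmas~\ref{count} and~\ref{ind}, $\beta$ preserves the stable colors of all four algorithms, so none of them distinguishes $G$ and $H$. This proves the theorem. It also shows that each $\delta$-variant distinguishes all connected pairs that the \kwl does, and Proposition~\ref{sep} supplies the strictness in the corollary.
\end{proof}

\xhdr{Separate runs and colors of tuples}
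Often $G$ and $H$ are instead refined side by side with shared color names, each tuple drawing replacements only from its own graph, until the joint partition is stable. The theorem holds in this setting too. Lemma~\ref{count} is unchanged, and in Lemma~\ref{ind} one simply takes $\vec u=\vec s$, $\vec u'=\vec t$, and $\pi=\sigma$. Choosing $H$ to be a copy of $G$ then shows that, on any connected graph $G$, the three $\delta$-variants compute the same stable partition of $V(G)^k$. This recovers the tuple-level statement~\cite[Lemma~5]{MRM20}.

\section{Conclusion}

On connected graphs, the equivalence of local and global refinement comes from counting edges between color classes. Once the coloring is stable, the local color counts and the number of vertices determine the global color counts. The argument concerns stable colorings only. It does not compare the algorithms after a fixed, small number of rounds, where counters and global aggregation may still help in learning tasks.

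\appendix
\section{Proof of Proposition~\ref{sep}}\label{app}

As in~\cite{MRM20}, we apply the parity construction of Cai, F\"urer, and Immerman~\cite{CFI92} to a complete graph. We use the version without edge vertices, so that the two graphs differ in an ordinary clique. F\"urer~\cite{Fur17} used this idea for $4$-cliques.

\xhdr{Construction}
Let $K$ be the complete graph on $\{0,\dots,k\}$, and let $E(v)$ be the set of its edges at $v$. Define a graph $Y$ with a vertex $(v,S)$ for each $v\in V(K)$ and $S\subseteq E(v)$. The vertices with a given $v$ form the \emph{cloud} of $v$. Join $(u,S)$ and $(v,T)$ if $u\neq v$ and the edge $uv$ lies in both or neither of $S$ and $T$. Add a vertex $a$ adjacent to all others.

Let $G$ be the subgraph of $Y$ induced by $a$ and all $(v,S)$ with $|S|$ even. Define $H$ in the same way, except that $|S|$ is odd in the cloud of $0$. The two graphs are connected and have the same order. In each, $a$ is the only vertex adjacent to all others, since every cloud is an independent set of size $2^{k-1}\geq 2$. We take disjoint copies when forming $G\du H$.

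\xhdr{The \dwl distinguishes $G$ and $H$}
The vertices $(v,\emptyset)$ form a $(k+1)$-clique in $G-a$. A $(k+1)$-clique in $H-a$ would contain one vertex $(v,S_v)$ from each cloud. Every edge of $K$ would lie in zero or two of the sets $S_v$, although $\sum_v|S_v|$ is odd. So $H-a$ has no such clique.

After one round, the color of a tuple determines the degrees of its entries, and hence whether they form a $k$-clique avoiding $a$. A $(k+1)$-clique avoiding $a$ exists exactly when some tuple of this kind has a local $1$-neighbor of this kind. After two rounds, some color therefore occurs in $V(G)^k$ but not in $V(H)^k$.

\xhdr{The \kwl does not distinguish $G$ and $H$}
For $Z\subseteq E(K)$, let $\tau_Z$ fix $a$ and send $(v,S)$ to $(v,S\mathbin{\triangle}(Z\cap E(v)))$. This is an automorphism of $Y$. Let $R$ consist of all $(\vec s,\vec t)\in V(G)^k\times V(H)^k$ such that $\vec t=\tau_Z(\vec s)$, entry by entry, for some $Z$. Related tuples have the same isomorphism type.

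To check~(a), fix such $\vec s,\vec t,Z$ and a position $j$. Call $v\in V(K)$ \emph{free} if its cloud contains no $s_m$ with $m\neq j$. At least two vertices are free. If $\tau_Z$ maps the cloud of $v$ in $G$ onto the cloud of $v$ in $H$, put $Z_v=Z$. This condition depends only on the parity of $|Z\cap E(v)|$. It holds whenever $v$ is not free, because $\tau_Z(s_m)=t_m\in V(H)$. If it fails, then $v$ is free, and we correct the parity by putting $Z_v=Z\mathbin{\triangle}\{vv'\}$ for another free vertex $v'$. In both cases, $\tau_{Z_v}$ maps the cloud of $v$ in $G$ onto that in $H$ and sends $s_m$ to $t_m$ for all $m\neq j$. Thus the bijection $\sigma$ that fixes $a$ and agrees with $\tau_{Z_v}$ on the cloud of each $v$ satisfies~(a).

The relation $R$ pairs $(a,\dots,a)$ with $(a,\dots,a)$. Starting from this pair and applying~(a) at positions $1,\dots,k$ in turn gives a bijection $V(G)^k\to V(H)^k$ contained in $R$. By Lemma~\ref{ind}, it preserves the colors of the \kwl. \qed

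\end{document}
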